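# MINIMAX REGRET OF ONLINE CONVEX OPTIMIZATION WITH PREDICTION WHEN CONVEX COSTS ARE COUPLED THROUGH A FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $k$ steps of exact predictions, online accelerated gradient descent has dynamic regret $O(\mathcal R_0^2/k^2)$ on smooth convex coupled costs, where $\mathcal R_0$ is the distance from the initialization to the optimum. We determine how far this rate can be improved when the coupling passes through a fixed linear filter, such as a finite difference or a moving average. Each step pays a smooth convex cost on the decision and a smooth, $\sigma$-strongly convex penalty on the filter output. The first and last few decisions are prescribed.

Suppose the filter has zeros on the unit circle, and let $m$ be their smallest multiplicity. In dimension at least two, the minimax regret is
$$\Theta\Big(\frac{\mathcal R_0^2}{k^2\max(1,\sigma k^2)^{m-1}}\Big),$$
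with constants depending only on the filter. For moving averages, acceleration is therefore optimal. For $r$-th differences and fixed $\sigma>0$, the optimal rate is $k^{-2r}$, while accelerated gradient descent stays at $k^{-2}$. If the stage costs are also $\kappa$-strongly convex with $\kappa$ small, the decay exponent for $r$-th differences improves from $\sqrt\kappa$ to $\kappa^{1/(2r)}$. If only the total cost is convex, $k^{-2}$ is again optimal for second differences.

## 1 INTRODUCTION

We study online decisions whose cost at time $t$ depends on the decisions from $t-a$ to $t+b$. The paper *Online Convex Optimization with Prediction through Accelerated Gradient Descent*, cited below as [AGM], turns $k$ steps of look-ahead into $L=\lfloor k/(a+b)\rfloor$ accelerated iterations. Its algorithm, online-AGM, has regret $O(\mathcal R_0^2/L^2)$. Under $\kappa$-strong convexity the regret decays as $\exp(-\Omega(L\sqrt\kappa))$.

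For first differences, Li et al. (2021) showed that unlimited computation cannot improve the order of this exponent. However, the first application that [AGM] gives for wider windows concerns higher-order differences and moving averages. This leads to our question: *for such couplings, does acceleration extract the full value of the predictions?*

The answer depends on the zeros of the filter, and it is different for the two examples.

### 1.1 SETUP

Let $w=a+b\ge1$. A *filter* is a nonzero real Laurent polynomial $p(z)=\sum_{l=-a}^b p_lz^l$ with $\sum_l|p_l|\le1$. It acts by $(P\mathbf x)_t=\sum_l p_lx_{t+l}$, where $x_t=0$ for $t\notin[T]$. The decision maker (DM) chooses $x_t\in\mathcal X_t\subset\mathbb R^d$ and pays
$$C(\mathbf x;\boldsymbol\theta^*)=\sum_{t=1}^T h_t(x_t;\theta_t^*)+g_t\big((P\mathbf x)_t;\theta_t^*\big).\tag{1}$$
We omit the parameter when it is the true one.

**Assumption 1.1.** *There are known $\kappa,\sigma\in[0,1]$ such that, for every parameter value, $h_t$ is $\kappa$-strongly convex and $g_t$ is $\sigma$-strongly convex. Both are 1-smooth on $\mathbb R^d$. Each $\mathcal X_t$ is compact and convex, and is a single point for the first $w$ and last $w$ steps.*

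Then $C/2$ meets the convexity and smoothness assumption of [AGM], with strong convexity $\kappa/2$. As there, at time $t$ the DM sees a feasible initialization $\mathbf x^{(init)}$ up to step $t+k$, together with predictions $\widehat{\boldsymbol\theta}^{(t)}$. We write $\mathcal R_0=\|\mathbf x^{(init)}-\mathbf x^*\|$, where $\mathbf x^*$ is a minimizer.

With *exact predictions*, the DM knows the costs up to step $t+k$ and no later ones. The *regret coefficient* of an algorithm is the least $V$ such that
$$\mathbb E\,C(\mathbf x)-C(\mathbf x^*)\le V\mathcal R_0^2$$
for every horizon, dimension, instance and minimizer. Let $\mathsf V(k)$ be its infimum over all algorithms, including randomized ones, for given $p,\sigma,\kappa$.

**Definition 1.1** (order). *If $p$ has a zero on the unit circle, its order $m$ is the smallest multiplicity of such a zero.*

We consider only these filters. For the others, $\sigma>0$ already makes $C$ strongly convex on $\mathcal X$, uniformly in $T$.

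*Example 1: finite differences.* The $r$-th difference $p(z)=z^{-a}((z-1)/2)^r$ has $w=r$ and order $r$. For $r=2,3$ it measures acceleration and jerk.

*Example 2: moving averages.* The average of $w+1$ consecutive decisions has order 1. Applying it $r$ times gives order $r$. Its second difference still has order 1, despite the double zero at $z=1$.

### 1.2 MAIN RESULTS

With the convention $0^0=1$, define
$$\lambda_k=\frac1{k^2\max(1,\sigma k^2)^{m-1}},\qquad \nu(\lambda)=\max\Big\{\lambda^{1/2},\ (\lambda\sigma^{m-1})^{1/(2m)}\Big\}.$$
The function $\nu$ is increasing, and $\nu(\lambda_k)=1/k$.

**Theorem 1.1.** *Fix a filter of order $m$. There are $c_1,c_2>0$, depending only on the filter, such that the following holds under Assumption 1.1 for all $k\ge c_2$, $\sigma\in[0,1]$ and $\kappa\in[0,c_1]$.*

- *If $k\nu(\kappa)\le1$, and in particular if $\kappa=0$,*
$$c_1\lambda_k\le\mathsf V(k)\le c_2\lambda_k.$$
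- *If $k\nu(\kappa)\ge1$,*
$$c_1\kappa\exp(-c_2k\nu(\kappa))\le\mathsf V(k)\le c_2\kappa\exp(-c_1k\nu(\kappa)).$$

*The upper bounds are attained deterministically in every dimension. The lower bounds use quadratic costs with $d=2$.*

For the two basic examples we also determine the dependence on the window.

**Theorem 1.2.** *Let Assumption 1.1 hold with $\kappa=0$. There are absolute constants $c_3,c_4>0$ such that:*

- *for the $r$-th difference, $\sigma>0$ and $k\ge3r^2/\sqrt\sigma$,*
$$\sigma\Big(\frac{c_3r^2}{\sqrt\sigma\,k}\Big)^{2r}\le\mathsf V(k)\le\sigma\Big(\frac{c_4r^2}{\sqrt\sigma\,k}\Big)^{2r};$$
- *for the moving average, any $\sigma\in[0,1]$ and $k\ge w$,*
$$c_3(w/k)^2\le\mathsf V(k)\le c_4(w/k)^2.$$

The algorithm tolerates inexact predictions. Measure the error at horizon $l$ by
$$\epsilon_l^2=\sum_{t=1}^T\sup_{\mathbf x\in\mathcal X}\big|\nabla_tC(\mathbf x;\widehat{\boldsymbol\theta}^{(\max(1,t-l))})-\nabla_tC(\mathbf x)\big|^2,\qquad\bar\epsilon^2=\frac1k\sum_{l=0}^{k-1}\epsilon_l^2.$$
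The Lipschitz assumption of [AGM] bounds $\epsilon_l$ by errors in the parameters.

**Theorem 1.3.** *Under Assumption 1.1, for a filter of order $m$, $k\ge3w$ and any $\gamma\ge c_2\lambda_k$, Algorithm 1 can be tuned to have regret at most $550(\gamma\mathcal R_0^2+\bar\epsilon^2/\gamma)$.*

Given bounds $\mathcal R_0\le R$ and $\bar\epsilon\le\epsilon$, a suitable $\gamma$ yields regret $O(\lambda_kR^2+R\epsilon)$.

The faster rates require both a different algorithm and more than convexity of the total cost.

**Proposition 1.4.** *For every filter of order $m$, online-AGM and its unaccelerated version online-PGM, run with $\kappa=0$, have regret coefficient at least $\frac1{2(2L+1)^2}$. This holds even for $d=1$ and $\sigma=1$.*

**Proposition 1.5.** *Take second differences, $d=2$ and $g_t=\frac12|\cdot|^2$. Allow nonconvex 1-smooth $h_t$, provided that $C$ is convex. Then every algorithm has regret coefficient $\Omega(k^{-2})$.*

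### 1.3 CONTRIBUTIONS

For $m\ge2$ and fixed $\sigma>0$, online-AGM misses the optimal regret by a factor of order $k^{2m-2}$. To our knowledge, Theorem 1.1 gives the first rates faster than $k^{-2}$ for general convex stage costs and constraints when the total cost is not uniformly strongly convex.

The lower bounds also locate where the improvement stops. The rate of [AGM] is optimal if the filter has one simple zero on the unit circle, or if $k\le1/\sqrt\sigma$. Proposition 1.5 shows that the distinction drawn in [AGM] between convex stage costs and a convex total changes the minimax rate.

Our algorithm solves a convex program at each step, so it costs more than online-AGM. Its analysis uses the prescribed end decisions. We have not optimized the constants.

### 1.4 NOTATIONS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm of a sequence, and $\nabla_t$ for the gradient in $x_t$. Sequences are extended by zero to $\mathbb Z$, and $\mathbf y_I$ is $\mathbf y$ set to zero outside $I$. Scalar sequences multiply and divide entrywise. The normalization of $p$ gives $\|P\|\le1$.

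## 2 CONNECTIONS WITH PREVIOUS WORKS

**Gradient-based methods.** Li et al. (2021) and Li & Li (2020) run offline gradient iterations online, and prove lower bounds for first differences with strongly convex stage costs. Senapati et al. (2022) give proximal versions. [AGM] adds general windows and the case $\kappa=0$. Li et al. (2019) and Wang et al. (2024) treat linear dynamics and memory under strong convexity. These guarantees do not use the multiplicities of a filter's zeros.

**Optimization-based methods.** Averaging overlapping finite-horizon plans is the idea of AFHC (Lin et al., 2012). We use nonuniform averaging weights, and regularize each plan by the reciprocal weights.

**Smoothing and elliptic estimates.** The length scale $\kappa^{-1/(2r)}$ is familiar from linear spline smoothing (Silverman, 1984, for $r=2$). Our upper bound shows that convex stage costs and constraints cannot increase its order. Conjugation by exponential weights is a standard tool for higher-order elliptic operators (Davies, 1995). Our weights are discrete relatives of the boundary blow-up barriers of Keller (1957) and Osserman (1957).

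**Lower-bound tools.** Lemma 5.2 uses the extremal configuration of the Kantorovich inequality. Proposition 1.4 adapts the classical polynomial argument for first-order methods (Nemirovski, 1992).

## 3 TWO INGREDIENTS IN ALGORITHM DESIGN

Blending plans with time-varying weights creates an error, because the weights do not commute with $P$. We first bound this error for exponential weights. We then add exponentials together to form a window.

### 3.1 MOVING THE FILTER OFF THE UNIT CIRCLE

**Definition 3.1.** *An integer $j\ge1$ and a number $A>0$ form an admissible pair if, for all real $\xi$ and $|\mu|\le1/A$,*
$$\big|p(\mathrm e^{\mu+\mathrm i\xi})-p(\mathrm e^{-\mu+\mathrm i\xi})\big|^2\le\frac\sigma{16}\big|p(\mathrm e^{-\mu+\mathrm i\xi})\big|^2+(A|\mu|)^{2j}.\tag{2}$$

The curvature of $g_t$ will absorb the first term on the right. The second term determines the regret.

**Lemma 3.1.** *For a filter of order $m$ there is $A_0$, depending only on the filter, such that $(1,A_0)$ is admissible for every $\sigma$, and $(m,A_0\sigma^{(1-m)/(2m)})$ is admissible for $\sigma>0$. For the $r$-th difference, $(r,27r\sigma^{(1-r)/(2r)})$ is admissible.*

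The proof is in Appendix A.

### 3.2 FROM EXPONENTIAL WEIGHTS TO FINITE WINDOWS

Fix an admissible pair $(j,A)$, an integer $n\ge1$, and $\gamma\ge(24jA/n)^{2j}$. Set
$$N=\Big\lfloor\frac{2n}A\Big\rfloor,\qquad \Omega(v)=\sum_{i=0}^N\binom{i+2j-1}{i}v^i,\qquad\gamma_0=8\Big(\frac{2jA}n\Big)^{2j},$$
and define, for $t\in\mathbb Z$,
$$\omega_t=\gamma+\gamma_0\,\Omega\big(\mathrm e^{(t-n)/n}\big)+\gamma_0\,\Omega\big(\mathrm e^{(-t-n)/n}\big).\tag{3}$$

**Lemma 3.2.** *We have $\omega_t\ge\gamma$ for all $t$, $\omega_t\le2\gamma$ for $|t|\le n/2$, and $\omega_t\ge8$ for $|t|\ge n$. For every finitely supported $\mathbf y$, with $\mathbf z=\mathbf y/\omega$,*
$$\big\|\sqrt\omega\,\big(P\mathbf z-(P\mathbf y)/\omega\big)\big\|^2\le\frac\sigma{16}\|\sqrt\omega\,P\mathbf z\|^2+\frac18\|\mathbf y\|^2.\tag{4}$$

*Proof.* The polynomial $\Omega$ truncates the series of $(1-v)^{-2j}$. For $|t|\le n/2$, both values of $\Omega$ in Eq. 3 are at most $(1-\mathrm e^{-1/2})^{-2j}\le3^{2j}$. Hence $\omega_t\le\gamma+16(6jA/n)^{2j}\le2\gamma$. For $|t|\ge n$, one of them is at least
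$$\Omega(1)=\binom{N+2j}{2j}\ge\Big(\frac{N+1}{2j}\Big)^{2j}\ge\Big(\frac n{jA}\Big)^{2j},$$
so $\omega_t\ge8$.

For Eq. 4, first take one exponential $\varpi_t=c\,\mathrm e^{2\mu t}$ with $c>0$ and $|\mu|\le1/A$. The sequences $\varpi^{-1/2}P(\varpi\mathbf z)$ and $\varpi^{1/2}P\mathbf z$ are obtained from $\varpi^{1/2}\mathbf z$ by the filters $p(\mathrm e^{\mu}z)$ and $p(\mathrm e^{-\mu}z)$. Parseval's identity and Eq. 2 give
$$\big\|\varpi^{-1/2}\big(\varpi P\mathbf z-P(\varpi\mathbf z)\big)\big\|^2\le\frac\sigma{16}\|\varpi^{1/2}P\mathbf z\|^2+(A|\mu|)^{2j}\|\varpi^{1/2}\mathbf z\|^2.\tag{5}$$

The weight $\omega$ is a finite sum of such exponentials $\varpi^{(q)}$, with rates $\mu_q=\pm i/(2n)$ and $0\le i\le N$. Cauchy–Schwarz gives $|\sum_qu_q|^2/\omega_t\le\sum_q|u_q|^2/\varpi_t^{(q)}$ for any vectors $u_q$. Summing Eq. 5 therefore proves Eq. 4, provided that
$$\sum_q(A|\mu_q|)^{2j}\varpi_t^{(q)}\le\omega_t^2/8.\tag{6}$$

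For $i\le N$, the coefficient of $v^i$ in $\Omega(v)^2$ is $\binom{i+4j-1}i$. Moreover,
$$\binom{i+4j-1}i\Big/\binom{i+2j-1}i=\prod_{l=2j}^{4j-1}\Big(1+\frac il\Big)\ge\Big(\frac i{4j}\Big)^{2j}.$$
Thus, for every $v>0$,
$$\gamma_0\sum_{i=0}^N\Big(\frac{Ai}{2n}\Big)^{2j}\binom{i+2j-1}iv^i\le\gamma_0\Big(\frac{2jA}n\Big)^{2j}\Omega(v)^2=\frac{(\gamma_0\Omega(v))^2}8.$$
Adding this inequality for the two values of $v$ in Eq. 3 gives Eq. 6. □

## 4 ALGORITHM AND PERFORMANCE

Let $k\ge3w$ and $n=\lfloor(k-w)/2\rfloor$. Then $n\ge w$ and $n\ge k/4$.

---

**Algorithm 1: weighted averaging of regularized plans**

**Input:** an admissible pair $(j,A)$ and $\gamma\ge(96jA/k)^{2j}$. Define $\omega$ by Eq. 3 and set $S=\sum_{|u|\le n}1/\omega_u$.

**Plan.** For each $s\in\{1-n,\dots,T+n\}$, at time $\tau=\max(1,s-n)$, let $\mathbf x^s$ minimize
$$C(\mathbf x;\widehat{\boldsymbol\theta}^{(\tau)})+\frac12\sum_{|t-s|\le n}\omega_{t-s}\,|x_t-x_t^{(init)}|^2$$
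over $\mathbf x\in\mathcal X$ with $x_t=x_t^{(init)}$ for $|t-s|>n$.

**Act.** At time $t$, output $\displaystyle\bar x_t=\frac1S\sum_{|s-t|\le n}\frac{x_t^s}{\omega_{t-s}}$.

---

The free coordinates of plan $s$ depend on data only up to step $s+n+w\le\tau+k$. The output at time $t$ is a convex combination of plans already computed. The algorithm is therefore online and feasible.

**Proposition 4.1.** *Under Assumption 1.1, Algorithm 1 satisfies*
$$C(\bar{\mathbf x})-C(\mathbf x^*)\le550\big(\gamma\mathcal R_0^2+\bar\epsilon^2/\gamma\big).$$

*Proof.* **Step 1: centering the costs.** For $t\in[T]$, put $\pi_t=\nabla g_t((P\mathbf x^*)_t)$ and
$$H_t(u)=h_t(x_t^*+u)-h_t(x_t^*)+\langle(P^\top\boldsymbol\pi)_t,u\rangle,$$
$$G_t(u)=g_t((P\mathbf x^*)_t+u)-g_t((P\mathbf x^*)_t)-\langle\pi_t,u\rangle.$$
Then
$$C(\mathbf x^*+\mathbf e)-C(\mathbf x^*)=\sum_tH_t(e_t)+G_t((P\mathbf e)_t).\tag{7}$$
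Each $H_t$ is convex and vanishes at zero. By first-order optimality on the product $\mathcal X$, it is nonnegative on $\mathcal X_t-x_t^*$. Each $G_t$ has minimum zero at zero, so smoothness and strong convexity give
$$\langle\nabla G_t(u),u\rangle\ge\max\{G_t(u),\ \sigma|u|^2,\ |\nabla G_t(u)|^2\},\qquad G_t(u+v)\le2G_t(u)+|v|^2.\tag{8}$$
The last inequality uses $|\nabla G_t|^2\le2G_t$.

Every sequence to which we apply $P$ below vanishes at the prescribed end steps. Its image is thus supported in $[T]$, so sums over $[T]$ and over $\mathbb Z$ agree.

**Step 2: one plan.** Fix $s$ and shift indices so that $s=0$. Let $I=[-n,n]$ and $J=[-n-w,n+w]$. Define
$$\mathbf e=\mathbf x^s-\mathbf x^*,\quad\mathbf e^0=\mathbf x^{(init)}-\mathbf x^*,\quad\mathbf y=\mathbf e_J,\quad\mathbf z=\mathbf y/\omega,\quad\Gamma_t=\nabla G_t((P\mathbf y)_t).$$
Let $\boldsymbol\delta$ be the predicted gradient of $C$ minus the true gradient at $\mathbf x^s$. Put
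$$B_s=\|\mathbf e_J^0\|^2+\frac{\|\boldsymbol\delta_I\|^2}{\gamma^2},\qquad D_s=\sum_{t\in I}\frac{H_t(e_t)}{\omega_t},\qquad E_s=\sum_t\frac{\langle\Gamma_t,(P\mathbf y)_t\rangle}{\omega_t}.$$

For $t\in I\cap[T]$, the true gradient is $\nabla H_t(e_t)+(P^\top\Gamma)_t$, because it involves only coordinates in $J$. Optimality of the plan, tested against $x_t^*$, gives
$$\big\langle\nabla H_t(e_t)+(P^\top\Gamma)_t+\delta_t+\omega_t(e_t-e_t^0),\ e_t\big\rangle\le0.$$
Divide by $\omega_t$, use convexity of $H_t$, and sum:
$$D_s+\langle\Gamma,P\mathbf z_I\rangle+\|\mathbf e_I\|^2\le\langle\mathbf e^0-\boldsymbol\delta/\omega,\mathbf e_I\rangle\le\tfrac12\|\mathbf e_I\|^2+\|\mathbf e_I^0\|^2+\frac{\|\boldsymbol\delta_I\|^2}{\gamma^2}.\tag{9}$$

Let $\boldsymbol\chi=P\mathbf z-(P\mathbf y)/\omega$ and $K=\|\sqrt\omega\boldsymbol\chi\|^2$. By Eqs. 4 and 8,
$$K\le\frac\sigma8\big(\|(P\mathbf y)/\sqrt\omega\|^2+K\big)+\frac18\|\mathbf y\|^2\le\frac18\big(E_s+K+\|\mathbf y\|^2\big).$$
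Hence $K\le(E_s+\|\mathbf y\|^2)/7$. Since $\|\Gamma/\sqrt\omega\|^2\le E_s$,
$$\langle\Gamma,P\mathbf z\rangle=E_s+\langle\Gamma,\boldsymbol\chi\rangle\ge\tfrac12(E_s-K)\ge\tfrac37E_s-\tfrac1{14}\|\mathbf y\|^2.$$

Replacing $\mathbf z$ by $\mathbf z_I$ changes the left side by at most $\|\mathbf y\|^2/8$, because $\|\Gamma\|\le\|\mathbf y\|$ and $\omega\ge8$ outside $I$. Also $\|\mathbf y\|^2=\|\mathbf e_I\|^2+\|\mathbf e^0_{J\setminus I}\|^2$. Substituting in Eq. 9 gives
$$D_s+\tfrac37E_s+\tfrac14\|\mathbf y\|^2\le B_s.\tag{10}$$
In particular $D_s+2E_s\le5B_s$, $\|\mathbf y\|^2\le4B_s$ and $K\le\frac47B_s$.

Define the blending error of the plan by
$$\boldsymbol\rho^s=P\mathbf z_I-\big((P\mathbf e)/\omega\big)_I=\boldsymbol\chi-P\mathbf z_{J\setminus I}+\big((P\mathbf y)/\omega\big)_{\mathbb Z\setminus I}.$$
The first expression shows that it is supported in $J$. Outside $I$ we have $\omega_t^2\ge8\gamma$, so the second gives
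$$\|\boldsymbol\rho^s\|\le\sqrt{K/\gamma}+2\|\mathbf y\|/\sqrt{8\gamma}\le\sqrt{5B_s/\gamma}.\tag{11}$$

**Step 3: averaging.** Return to the original indices. With $\bar{\mathbf e}=\bar{\mathbf x}-\mathbf x^*$,
$$(P\bar{\mathbf e})_t=\frac1S\sum_{|s-t|\le n}\frac{(P(\mathbf x^s-\mathbf x^*))_t}{\omega_{t-s}}+\frac1S\sum_s\rho_t^s.$$
The first sum is a convex combination. The second has at most $2n+2w+1\le5n$ nonzero terms. Apply Eq. 7, the last inequality of Eq. 8, Jensen's inequality and Cauchy–Schwarz:
$$C(\bar{\mathbf x})-C(\mathbf x^*)\le\frac1S\sum_s(D_s+2E_s)+\frac{5n}{S^2}\sum_s\|\boldsymbol\rho^s\|^2.$$
Lemma 3.2 gives $S\ge n/(2\gamma)$. By Eqs. 10 and 11, the right side is at most $\frac{110\gamma}n\sum_sB_s$. Finally,
$$\sum_sB_s\le5n\mathcal R_0^2+\gamma^{-2}\sum_{l=0}^{2n}\epsilon_l^2\le5n\big(\mathcal R_0^2+\bar\epsilon^2/\gamma^2\big).\qquad\square$$

*Proof of Theorem 1.3 and of the upper bounds.* Use the first pair of Lemma 3.1 if $\sigma k^2\le1$, and the second otherwise. In both cases $(96jA/k)^{2j}=O(\lambda_k)$. This proves Theorem 1.3 and the bound $\mathsf V(k)=O(\lambda_k)$.

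For the $r$-th difference, the explicit pair gives
$$\mathsf V(k)\le550\,\sigma\big(2592r^2/(\sqrt\sigma k)\big)^{2r}.$$
For the moving average we use Theorem 1.1 of [AGM]. With exact predictions, it bounds the regret of a 1-smooth convex total cost by $4\mathcal R_0^2/L^2$. Applied to $C/2$, it gives $\mathsf V(k)\le32(w/k)^2$.

Now let $\nu=\nu(\kappa)$ and $k\nu\ge1$. Then $\lambda_k\le\kappa/(k\nu)^2$. Hence there is an integer $k_0=O(1/\nu)$ for which Algorithm 1 has regret coefficient at most $\kappa/(2\mathrm e)$. By strong convexity, it then multiplies the squared distance to $\mathbf x^*$ by at most $1/\mathrm e$.

If $k\ge k_0$, run $i=\lfloor k/k_0\rfloor$ copies, each initialized by the output of the previous one. Their look-aheads add up to at most $k$, and the final regret is at most $\frac\kappa2\mathrm e^{-i}\mathcal R_0^2$. If $1/\nu\le k<k_0$, the bound $O(\lambda_k)=O(\kappa)$ suffices. □

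## 5 LOWER BOUNDS

### 5.1 SLOWLY GROWING SOLUTIONS

The adversary chooses a slowly growing solution of the optimality equations and hides its sign beyond the prediction window.

**Lemma 5.1.** *Let $h_t,g_t$, $t\in\mathbb Z$, be quadratic forms with uniformly bounded coefficients. Let $\mathcal H$ be the Hessian of Eq. 1 summed over $\mathbb Z$, and suppose $\mathcal H\succeq\lambda I$ with $\lambda>0$. Suppose a nonzero sequence $\mathbf y$ satisfies $\mathcal H\mathbf y=0$ and $|y_{t+2}|=\mathrm e^{2\mu}|y_t|$, where $\mu>0$. On finite-horizon instances obtained by adding linear terms to the $h_t$, every algorithm has regret coefficient at least*
$$\frac\lambda2\exp\big(-2\mu(k+w+1)\big).$$

*Proof.* Take $\tau$ large and $T=\tau+k+2w$. Prescribe zero at the end steps, and let $F=\{w+1,\dots,\tau+k+w\}$. Let $\mathcal H_F$ be the principal submatrix on $F$.

Since $\mathcal H$ has bandwidth $w$, we have $\mathcal H_F\mathbf y_F=\boldsymbol\theta+\boldsymbol\theta'$. Here $\boldsymbol\theta$ is supported after $\tau+k$, while $\boldsymbol\theta'$ is supported on the first $w$ steps of $F$ and does not depend on $\tau$. Thus $\mathbf u=\mathcal H_F^{-1}\boldsymbol\theta$ satisfies $\|\mathbf u-\mathbf y_F\|=O(1)$ as $\tau\to\infty$.

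Consider the two instances with linear terms $\mp\langle\theta_t,x_t\rangle$ and initialization zero. On $F$, use the same large centered balls as feasible sets. The minimizers are $\pm\mathbf u$.

The decisions up to time $\tau$ have the same law in both instances. Their average expected regret is therefore at least
$$\frac\lambda4\sum_{t\le\tau}\mathbb E\big(|x_t-u_t|^2+|x_t+u_t|^2\big)\ge\frac\lambda2\sum_{t\le\tau}|u_t|^2.$$
The finite sums $Y(\tau)=\sum_{t\le\tau}|y_t|^2$ satisfy $Y(\tau+2)=\mathrm e^{4\mu}Y(\tau)$. So $Y(\tau)\to\infty$ and $Y(\tau+k+w)\le\mathrm e^{2\mu(k+w+1)}Y(\tau)$. Divide by $\mathcal R_0^2=\|\mathbf u\|^2$ and let $\tau\to\infty$. □

To obtain the right dependence on $\sigma$, we use quadratics whose principal axes rotate with time. Write $q(z)=p(z)p(1/z)$.

**Lemma 5.2.** *Let $\alpha,\varrho\in(0,1]$ satisfy $\alpha\ge\sigma$ and $\alpha\varrho\ge\kappa$. Suppose a nonreal $\xi$ solves*
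$$q(\mathrm e^{\mathrm i\xi})=\varrho\,\mathrm e^{\mathrm i\vartheta},\qquad\vartheta=4\arctan\sqrt\alpha.\tag{12}$$
*Then $\mathsf V(k)\ge\frac{\alpha\varrho}2\exp\big(-2|\operatorname{Im}\xi|(k+w+1)\big)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Choose $\zeta=\mathrm e^{\pm\mathrm i\xi}$ with $|\zeta|>1$, and put $y_t=\zeta^t$.

The matrix $\operatorname{diag}(1,\alpha)$ sends $(\sqrt\alpha,1)$ to $\sqrt\alpha\,(1,\sqrt\alpha)$. It scales this vector by $\sqrt\alpha$ and turns it through the angle $\beta=(\pi-\vartheta)/2$. Put $\eta=\sqrt\alpha\,\mathrm e^{\mathrm i\beta}$. Conjugating by rotations and reflections, we obtain symmetric matrices $M_t,M_t'$, each with eigenvalues $\alpha$ and 1, such that
$$M_t(P\mathbf y)_t=\eta\,(P\mathbf y)_t,\qquad M_t'y_t=\bar\eta\,y_t.$$

Take $g_t(v)=\frac12\langle v,M_tv\rangle$ and $h_t(x)=\frac\varrho2\langle x,M_t'x\rangle$. These costs satisfy Assumption 1.1, and $\mathcal H\succeq\alpha\varrho I$. Since $\beta+\vartheta=\pi-\beta$,
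$$(\mathcal H\mathbf y)_t=\big(\eta\,q(\zeta)+\varrho\bar\eta\big)y_t=0.$$
Apply Lemma 5.1 with $\mu=|\operatorname{Im}\xi|$. □

*Proof of the lower bounds in Theorem 1.1.* Let $\mathrm e^{\mathrm i\xi_0}$, with $\xi_0$ real, be a zero of $p$ of multiplicity $m$. Near $\xi_0$ we can write $q(\mathrm e^{\mathrm i\xi})=\varphi(\xi)^{2m}$, where $\varphi$ is analytic, real on the real axis, and has a simple zero at $\xi_0$. Its local inverse is also real on the real axis. Hence there are $\varrho_0\in(0,1]$ and $c>0$ with
$$|\operatorname{Im}\varphi^{-1}(v)|\le c|\operatorname{Im}v|\qquad\text{for }|v|\le\varrho_0^{1/(2m)}.$$

Given a positive $\lambda\in[\kappa,\varrho_0]$, choose
$$\alpha=\max(\sigma,\lambda/\varrho_0),\qquad\varrho=\lambda/\alpha,\qquad\xi=\varphi^{-1}\big(\varrho^{1/(2m)}\mathrm e^{\mathrm i\vartheta/(2m)}\big).$$
This $\xi$ is nonreal and solves Eq. 12. Since $\vartheta\le4\sqrt\alpha$,
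$$|\operatorname{Im}\xi|=O\big((\lambda\alpha^{m-1})^{1/(2m)}\big)=O(\nu(\lambda)).$$
Lemma 5.2 gives $\mathsf V(k)\ge\frac\lambda2\exp(-O(k\nu(\lambda)))$. Take $\lambda=\lambda_k$ when $k\nu(\kappa)\le1$, and $\lambda=\kappa$ otherwise. Both choices lie in $[\kappa,\varrho_0]$ if $c_2$ is large and $c_1$ is small. □

*Proof of the lower bounds in Theorem 1.2.* For the $r$-th difference, $q(\mathrm e^{\mathrm i\xi})=\sin^{2r}(\xi/2)$. Take
$$\alpha=\sigma,\qquad\varrho^{1/(2r)}=\frac{r^2}{\sqrt\sigma k}\le\frac13,\qquad v=\varrho^{1/(2r)}\mathrm e^{\mathrm i\vartheta/(2r)},\qquad\xi=2\arcsin v.$$
Then $|\operatorname{Im}v|\le2r/k$. The derivative of $\arcsin$ has modulus at most $5/4$ on $|v|\le1/3$, so $|\operatorname{Im}\xi|\le5r/k$. As $k+r+1\le2k$, Lemma 5.2 gives $\mathsf V(k)\ge\frac12\sigma\varrho\,\mathrm e^{-20r}$, as required.

For the moving average put $W=w+1$. Then $q(\mathrm e^{\mathrm i\xi})=\varphi_W(W\xi)^2$, where
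$$\varphi_W(u)=\frac{\sin(u/2)}{W\sin(u/(2W))}.$$
Each $\varphi_W$ has a simple zero at $2\pi$, as does the locally uniform limit $2\sin(u/2)/u$. The local inverses are therefore uniformly Lipschitz on a common disk $|v|\le c$, with an absolute $c\le1$. Take $\alpha=1$ and $\varrho=(cw/k)^2$. Eq. 12 then has a solution with $|\operatorname{Im}\xi|=O(1/k)$, and Lemma 5.2 applies. □

### 5.2 WHERE THE RATE $1/k^2$ REMAINS

*Proof of Proposition 1.4.* Consider a quadratic with Hessian $\mathcal H_F$ on the free steps and inactive projections. Both algorithms output $\mathbf x^*+Q(\mathcal H_F)(\mathbf x^{(init)}-\mathbf x^*)$. The polynomial $Q$ has degree at most $L$, satisfies $Q(0)=1$, and does not depend on the instance.

Apply Bernstein's inequality at zero to $uQ(u^2)$. It gives $\lambda\in(0,1]$ with $\lambda Q(\lambda)^2\ge(2L+1)^{-2}$.

Take $h_t(x)=\lambda x^2/2$, $g_t(v)=v^2/2$, zero end decisions and large feasible intervals. Since $p$ vanishes somewhere on the unit circle, the smallest eigenvalue of $\mathcal H_F$ tends to $\lambda$ as $T\to\infty$. Initialize at a corresponding eigenvector. The regret divided by $\mathcal R_0^2$ tends to $\lambda Q(\lambda)^2/2$. □

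*Proof of Proposition 1.5.* Put $\ell=\frac1{16}+\lambda$ and $h_t(x)=\frac12\big(\ell+\frac{(-1)^t}4\big)|x|^2$. On the span of $\mathrm e^{\mathrm i\xi t}$ and $(-1)^t\mathrm e^{\mathrm i\xi t}$, the Hessian acts by
$$\begin{pmatrix}\sin^4(\xi/2)+\ell&1/4\\1/4&\cos^4(\xi/2)+\ell\end{pmatrix}.$$
The determinant is $(\frac14\sin^2\xi-\ell)^2+\lambda$. For $\lambda=0$ and real $\xi$, the matrix is positive semidefinite. Hence $\mathcal H\succeq\lambda I$ for all $\lambda\ge0$, and $C$ is convex.

For small $\lambda>0$, the determinant vanishes when $\sin^2\xi=\frac14+4\lambda+4\mathrm i\sqrt\lambda$. This equation has a nonreal solution $\xi=\pi/6+O(\sqrt\lambda)$. Replacing $\xi$ by $-\xi$ if necessary, a null vector gives a sequence as in Lemma 5.1 with $\mu=O(\sqrt\lambda)$. Take $\lambda=k^{-2}$. □

## REFERENCES

[AGM] *Online Convex Optimization with Prediction through Accelerated Gradient Descent.* Manuscript.

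E. B. Davies. Uniformly elliptic operators with measurable coefficients. *J. Funct. Anal.*, 1995.

J. B. Keller. On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 1957.

Y. Li, X. Chen and N. Li. Online optimal control with linear dynamics and predictions: algorithms and regret analysis. *NeurIPS*, 2019.

Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*, 2020. arXiv:2011.12539.

Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. *IEEE Trans. Automat. Control*, 2021. arXiv:1801.07780.

M. Lin, Z. Liu, A. Wierman and L. Andrew. Online algorithms for geographical load balancing. *IGCC*, 2012.

A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

R. Osserman. On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 1957.

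S. Senapati, A. Shenai and K. Rajawat. Proximal algorithms for smoothed online convex optimization with predictions. arXiv:2212.04459, 2022.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 1984.

Z. Wang, Z.-W. Liu, M. Chi, X. Wang, H. Su and L. Ye. Online convex optimization with memory and limited predictions. arXiv:2410.23574, 2024.

## A ADDITIONAL RESULTS FOR SECTION 3.1

*Proof of Lemma 3.1.* Write $z=\mathrm e^{-\mu+\mathrm i\xi}$ and $z'=\mathrm e^{\mu+\mathrm i\xi}$. Choose $A_0\ge1$ so large that the annulus $|\log|z||\le1/A_0$ contains no zeros of $p$ off the unit circle. For $|\mu|\le1/A_0$ we have $|z'-z|\le3|\mu|$. The case $j=1$ follows because $p'$ is bounded on the annulus.

Now let $\sigma>0$. Let $\Delta$ be the distance from $z$ to the nearest zero on the circle, and let $m'\ge m$ be its multiplicity. For constants $c,c'>0$ depending only on the filter,
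$$|p(z)|\ge c\Delta^{m'},\qquad|p(z')-p(z)|\le c'|\mu|(\Delta+3|\mu|)^{m'-1}.$$
Fix a sufficiently large constant $K\ge3$.

- If $\sqrt\sigma\Delta\ge K|\mu|$, then $|p(z')-p(z)|\le\frac{\sqrt\sigma}4|p(z)|$.
- Otherwise $\Delta+3|\mu|\le(K+3)|\mu|/\sqrt\sigma$. The left side is also bounded by a constant, and $m'\ge m$. Hence $|p(z')-p(z)|=O(|\mu|^m\sigma^{(1-m)/2})$.

Increasing $A_0$ gives Eq. 2 in both cases.

For the $r$-th difference, $|\mu|\le1/A$ implies $|\mu|\le1/(27r)$ and $|z-1|\le3$. We may assume $\mu\ne0$. If $|z-1|\ge50r|\mu|/\sqrt\sigma$, then
$$\Big|\frac{p(z')}{p(z)}-1\Big|=\Big|\mathrm e^{-2a\mu}\Big(1+\frac{z'-z}{z-1}\Big)^r-1\Big|\le\exp\Big(\frac{9r|\mu|}{|z-1|}\Big)-1\le\frac{\sqrt\sigma}4.$$
Otherwise, every point $u$ between $z$ and $z'$ satisfies $|u-1|/2\le27r|\mu|/\sqrt\sigma$. On this segment $|p'(u)|\le3r(|u-1|/2)^{r-1}$. Therefore
$$|p(z')-p(z)|\le9r|\mu|\Big(\frac{27r|\mu|}{\sqrt\sigma}\Big)^{r-1}\le\big(27r\sigma^{(1-r)/(2r)}|\mu|\big)^r.\qquad\square$$
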